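# The Price of Empathy in Multi-Advisor Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Advisor RL divides a problem among $n$ advisors and acts greedily on the sum of their action values. Its *empathic* planning method is optimal when every advisor sees the full state, but it comes with no guarantee for local states. We ask how much it loses on scheduling problems, where attractors cannot occur. Let $M=\min\{n,1/(1-\gamma)\}$, and let each advisor remember the history of its own task. We prove that the worst-case ratio between the optimal return and the return at an empathic fixed point is $(1+o(1))\ln M$. The ratio is $\Theta(M)$ for *egocentric* planning and unbounded for *agnostic* planning. Accurate prediction turns out to be a critical point. Advisors that understate their delays lose a polynomial factor, whereas advisors that count every delay twice lose a factor of at most 16.

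## 1 Introduction

A supervisor who divides her day among several projects may ask each project leader what the next hour is worth to him. His answer depends on how long he expects to wait if she says no. A leader who is always served promptly has little to lose, while a neglected one considers everything urgent. Her decisions shape their expectations, which in turn shape her decisions.

Laroche et al. (2017) model such consultations in Multi-Advisor RL (MAd-RL). An *egocentric* advisor plans as if it controlled the future actions, an *agnostic* one as if they were random, and an *empathic* one predicts the aggregator. They single out resource scheduling as a domain free of attractors, the states in which egocentric advisors prefer inaction, and they warn that this does not imply optimality. They also leave empathic planning without a guarantee once the advisors have local states. These two remarks suggest a question: **when attractors are absent and states are local, how much does empathy buy?**

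Section 3 formalises the domain. Each planning method reduces to a prediction $\hat\theta$ of the discount $\theta$ that a task suffers while waiting to be served. Sections 4 and 5 establish the following worst-case *losses*, meaning ratios of the optimal return to the return obtained.

| Planning | Prediction $\hat\theta$ | Worst-case loss |
|---|---|---|
| egocentric | $1$ | exactly $1+\gamma+\dots+\gamma^{n-1}=\Theta(M)$ |
| agnostic | a constant below $1$ | unbounded |
| understated delays | $\theta^\kappa$, $0<\kappa<1$ | $\Omega_\kappa(M^{(1-\kappa)/3})$ |
| **empathic** | $\theta$ | $(1+o(1))\ln M$ |
| **exaggerated delays** | $\theta^\kappa$, $\kappa>1$ | $O_\kappa(1)$, at most $16$ for $\kappa=2$ |

The upper bounds hold at every fixed point, for stochastic tasks with internal decisions. The logarithmic loss is incurred by every empathic fixed point on a batch of identical deterministic jobs. Section 5 also shows that the advisors' memory of their own tasks cannot be dropped.

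## 2 Related work

**Subtask aggregation** – Empathic planning descends from the modular SARSA of Sprague and Ballard (2003) and the Q-decomposition of Russell and Zimdars (2003). The latter prove optimality when each learner sees the full state. Humphrys (1996) ranks modules by what they lose when they are not obeyed, which resembles the index below. Perkins and Pendrith (2002) prove that SARSA has fixed points under partial observability. We know of no earlier approximation guarantee for empathic planning with local states.

The closest worst-case analysis of decomposed RL is that of Zahavy et al. (2020). They combine stand-alone optimal values to collect $n$ rewards, and find a loss of order $n$ for deterministic local rules and at least of order $\sqrt n$ for randomised ones. Their modules do not adapt to the aggregator, and their domain is navigation.

**Scheduling domains** – Our domain is the bandit superprocess. Without internal decisions, it is solved by the index of Gittins (1979). With them, index policies need not be optimal (Whittle, 1980; Hadfield-Menell and Russell, 2015). Centralised constant-factor algorithms exist: Ma (2016) obtains $4/27$ of the optimum in the finite-horizon model by linear programming. We do not improve such ratios. Our subject is what the unchanged MAd-RL aggregator achieves with advisors that only learn how often they are served.

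**Proof ideas** – Charging a price per service comes from Whittle (1988), and following the running minimum of an index from Weber (1992). We select a single price as in the prophet inequality of Samuel-Cahn (1984). Lemma 1 is a form of the occupancy argument of Derman and Strauch (1966). Waiting acts here as a wasteful payment, and a logarithmic cost of such payments appears, in a different model, in Hartline and Roughgarden (2008).

## 3 Multi-Advisor scheduling

**Tasks** – There are $n$ tasks, each a Markov decision process. Task $j$ starts in the local state $o_j$. At each step, the aggregator *serves* one unfinished task with an operation $b$ of its choice. If that task is in state $x$, it pays $r(x,b)\ge0$ and moves to a random state $x'$. The other tasks do not move. We fix $\gamma\in(0,1)$ and write

$$H=\frac1{1-\gamma},\qquad M=\min\{n,H\}.$$

The expected discounted return of the policy under study is $J$, and the optimal one is $J^*$.

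**Assumption 1 (recall).** *Each task is a finite tree: a local state determines the operations and outcomes that led to it. The task is finished at the leaves.*

This holds for jobs of bounded random duration whose state is the work done so far. Any finite task can be unrolled into this form up to a given depth. We write $x^-$ for the parent of $x$ and $|x|$ for its depth. A *job* is a task that is a single path, with one operation per state.

**Advisors** – Advisor $j$ sees only the state $x$ of task $j$. It predicts that, at each step, it will be served with some probability $\hat p(x)>0$, and with one of its best operations. With $V=0$ at the leaves, its Bellman equations are

$$Q_j(x,(j,b))=r(x,b)+\gamma\,\mathbb E[V(x')\mid x,b],\qquad Q_j(x,(i,b))=\gamma V(x)\quad(i\ne j),$$

$$U(x)=\max_bQ_j(x,(j,b)),\qquad V(x)=\hat p(x)U(x)+(1-\hat p(x))\gamma V(x).$$

The last equation is equivalent to

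$$V(x)=\hat\theta(x)U(x),\qquad \hat\theta=\frac{\hat p}{1-\gamma+\gamma\hat p}\in(0,1].\tag{1}$$

**Aggregator** – The sum of the advisors' values for the action $(j,b)$ is $\gamma\sum_iV(x_i)+Q_j(x_j,(j,b))-\gamma V(x_j)$. The aggregator therefore serves a task of largest *index*

$$I(x)=U(x)-\gamma V(x)=(1-\gamma\hat\theta(x))\,U(x).\tag{2}$$

Since $I\ge0$, inaction is never strictly preferred, so there are no attractors.

We call a policy *greedy* if it serves a task of largest index after every history, and draws the operation from a fixed distribution $\beta(\cdot\mid x)$ on the operations attaining $U(x)$. Ties between tasks may be broken by any randomised rule that depends on the past.

**Actual delays** – We may draw each task's root-to-leaf path in advance, independently, using $\beta$ and the transition probabilities. The policy then interleaves these paths without seeing their future.

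For a non-terminal state $x$, let $\mathbb E^x$ denote expectation when the path of its task is forced to pass through $x$. This is ordinary conditioning if $x$ has positive probability. Otherwise it is the limit of conditioning under vanishing exploration of the operations. Let $s_x$ be the time at which the task reaches $x$, and $t_x\ge s_x$ the time at which it is served there.

**Definition 1.** *The accumulated and local delay factors are*

$$\Theta(x)=\mathbb E^x\big[\gamma^{\,t_x-|x|}\big],\qquad\theta(x)=\frac{\Theta(x)}{\Theta(x^-)}\in(0,1],$$

*with $\Theta(o_j^-)=1$.*

The discounted frequency with which the task is served in state $x$ is

$$p(x)=\frac{\mathbb E^x[\gamma^{t_x}]}{\mathbb E^x\big[\sum_{t=s_x}^{t_x}\gamma^t\big]}=\frac{(1-\gamma)\theta(x)}{1-\gamma\theta(x)}.\tag{3}$$

This is the frequency that an advisor observes when episodes end with probability $1-\gamma$ per step. By (1) and (3), $\hat p=p$ if and only if $\hat\theta=\theta$.

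## 4 Advisors' planning methods

All proofs are in Appendix A.

### 4.1 *Egocentric* planning

An egocentric advisor expects immediate service, so $\hat\theta=1$. Then $V$ is the stand-alone optimal value of its task, and $I=(1-\gamma)V$. The index ignores how long the task will occupy the server, so one long job can block many short ones.

**Theorem 1.** *The supremum of $J^*/J$ under egocentric planning is exactly $1+\gamma+\dots+\gamma^{n-1}$. This number lies between $(1-1/e)M$ and $M$.*

### 4.2 *Agnostic* planning

When all tasks are jobs, the uniformly random policy gives $\hat p=1/n$. The advisor expects a delay at every stage, however valuable its job is, and so undervalues long jobs exponentially.

**Theorem 2.** *For every $n\ge2$ and every $\gamma$, the ratio $J^*/J$ under agnostic planning is unbounded.*

### 4.3 *Empathic* planning

An empathic advisor evaluates its local estimate of the aggregator's policy, denoted $\hat f_j$ by Laroche et al. We take this estimate to be the true law of the aggregator's decision given the local state, that is, $\hat p=p$. We embed this choice in a one-parameter family.

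**Definition 2.** *For $\kappa>0$, a $\kappa$-empathic fixed point is a policy that is greedy for the predictions $\hat\theta=\theta^\kappa$, where $\theta$ is computed under that same policy. Empathic planning is the case $\kappa=1$.*

**Theorem 3.** *A $\kappa$-empathic fixed point exists for every instance and every $\kappa>0$.*

**Theorem 4.** *Every empathic fixed point satisfies, for all $\alpha\in(0,1/2)$,*

$$J^*\le\left(\frac1\alpha+\frac{2+\ln(M/\alpha)}{1-2\alpha}\right)J.$$

*In particular, the loss is at most $2\ln M+11$, and at most $\ln M+O(\sqrt{\ln M})$ as $M\to\infty$.*

The proof treats the index as a price. If the price quickly falls below a level $\lambda$, little waiting happens above that level, and the optimum is at most $H\lambda$ plus a multiple of $J$. If the price stays above $\lambda$ for long, the tasks served must carry substantial value, and $J$ is at least of order $H\lambda/\ln M$.

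### 4.4 *Exaggerated* planning

An advisor can compute $\theta^\kappa$ from its own service frequency by (3). For $\kappa=2$, it plans as if every wait were repeated. Any fixed amount of exaggeration removes the logarithm, and the predictions need not be exact.

**Theorem 5.** *Let $1<\kappa\le K$. If a greedy policy satisfies $\theta(x)^K\le\hat\theta(x)\le\theta(x)^\kappa$ at every non-terminal state, then*

$$J^*\le\left(4+\frac{4\kappa}{\kappa-1}+2^K\right)J.$$

*In particular, every $2$-empathic fixed point earns at least $J^*/16$.*

## 5 Test instances

### 5.1 Identical jobs

Take $n$ jobs of $\ell$ stages, each paying $1$ at its last stage. It is optimal to complete them one at a time, and egocentric planning does so. Empathic planning does not.

**Theorem 6.** *Fix $\kappa\in(0,1]$, let $M$ be large enough, and set $\ell=\lceil H/\ln M\rceil$. On $n$ identical jobs of length $\ell$, every $\kappa$-empathic fixed point satisfies*

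$$\frac{J^*}{J}\ge\begin{cases}\ln M-O(\ln\ln M)&\text{if }\kappa=1,\\[2pt] \Omega_\kappa\big(M^{(1-\kappa)/3}\big)&\text{if }\kappa<1.\end{cases}$$

The following intuition is not used in the proof. A job that is never interrupted has index at most $1-\gamma$, while a neglected job has an index close to its whole value. The aggregator therefore keeps switching, until the indices level out near $1/\ell$. The value at stage $i$ is then about $i/\ell$, so the discounted chance of reaching stage $i$ is proportional to $i^{-1/\kappa}$. The work spent per completed job is about

$$\ell^{1/\kappa}\sum_{i\le\ell}i^{-1/\kappa}.$$

This is $O(\ell)$ for $\kappa>1$, about $\ell\ln\ell$ for $\kappa=1$, and polynomially larger than $\ell$ for $\kappa<1$.

### 5.2 Advisors without recall

Now allow arbitrary finite tasks with independent random initial states. As before, $p(x)$ is the discounted frequency of service in state $x$. An advisor may then confuse the delays on a rare route to $x$ with those on the main route.

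**Theorem 7.** *Without Assumption 1, for all large $H$, there is an instance with three tasks and an empathic fixed point with $J^*/J=\Omega(H/\ln^2H)$.*

## 6 Conclusion and discussion

Scheduling separates the three planning methods of MAd-RL even though none of them meets an attractor there. *Egocentric* planning loses a factor linear in $M$, and *agnostic* planning has no guarantee.

*Empathic* planning loses $(1+o(1))\ln M$ in the worst case, provided each advisor remembers its own task. No advisor needs to see another task. The remaining loss comes from a preference for neglected tasks, which leaves work unfinished.

*Exaggerated* planning reduces the loss to a constant. Accurate prediction of the aggregator, which is optimal with the full state, is thus the wrong target for worst-case performance with local states.

These results concern fixed points, and we do not prove that a learning rule converges to one. They also rely on predictions that depend on the local state alone and are weighted by discounted visits. Undiscounted weights, or SARSA targets conditioned on the previous action, define other fixed points that we have not analysed. The constant 16 is not optimised.

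## References

- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- J. Gittins. Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B*, 1979.
- D. Hadfield-Menell and S. Russell. Multitasking: efficient optimal planning for bandit superprocesses. *UAI*, 2015.
- J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
- M. Humphrys. Action selection methods using reinforcement learning. *From Animals to Animats 4*, 1996.
- R. Laroche, M. Fatemi, J. Romoff and H. van Seijen. Multi-advisor reinforcement learning. arXiv:1704.00756, 2017.
- W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. arXiv:1306.1149, version of 2016.
- T. Perkins and M. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *ICML*, 2002.
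- S. Russell and A. Zimdars. Q-decomposition for reinforcement learning agents. *ICML*, 2003.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, 1984.
- N. Sprague and D. Ballard. Multiple-goal reinforcement learning with modular Sarsa(0). *IJCAI*, 2003.
- R. Weber. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, 1992.
- P. Whittle. Multi-armed bandits and the Gittins index. *J. R. Stat. Soc. B*, 1980.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- T. Zahavy, A. Hasidim, H. Kaplan and Y. Mansour. Planning in hierarchical reinforcement learning: guarantees for using local policies. *ALT*, 2020.

## A Theorems and their proofs

### A.1 Egocentric and agnostic planning

**Proof of Theorem 1.** Let $N=\sum_{t<n}\gamma^t$ and $\Phi_t=\max_jV(x_j(t))$. The task served at time $t$ attains this maximum, so $\Phi_t\le\mathbb E[r_t+\gamma\Phi_{t+1}\mid\text{past}]$. Hence $J\ge\Phi_0$.

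Under any policy, the tasks are first served at distinct times $\tau_j$, and task $j$ contributes at most $\mathbb E[\gamma^{\tau_j}]V(o_j)$. Hence $J^*\le N\Phi_0\le NJ$.

For tightness, take $n-1$ one-stage jobs paying $1$, and one job of length $\ell$ paying $(1+\varepsilon)\gamma^{1-\ell}$ at its end. Egocentric planning completes the long job first, so $J\le1+\varepsilon+n\gamma^\ell$. Serving it last gives $J^*\ge N$. Let $\ell\to\infty$ and $\varepsilon\to0$.

Finally, $M\ge N\ge H(1-e^{-n/H})\ge(1-1/e)M$. ∎

**Proof of Theorem 2.** Here $\hat\theta=1/(n(1-\gamma)+\gamma)<1$. Job 1 has length $\ell$ and pays $R=\frac12(1-\gamma)(\gamma\hat\theta)^{1-\ell}$ at its end. Job 2 has length $\ell'$ and pays $1$ at every stage. Any other jobs pay nothing.

By (2), the initial index of job 1 is at most $(1-\gamma)/2$, while every index of job 2 is at least $1-\gamma$. Job 2 is therefore completed first, and $J\le H+1$ for large $\ell'$. On the other hand, $J^*\ge R\gamma^{\ell-1}=\frac12(1-\gamma)\hat\theta^{1-\ell}$, which is unbounded in $\ell$. ∎

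### A.2 Existence

**Proof of Theorem 3.** Consider pairs $(\sigma,\beta)$. The rule $\sigma$ assigns a distribution on the unfinished tasks to each non-terminal global state, and $\beta$ assigns a distribution on operations to each non-terminal local state. These pairs form a product of simplices.

All runs have bounded length, so each $\Theta(x)$ is a positive polynomial in $(\sigma,\beta)$. Thus $\theta^\kappa$ is continuous, and by backward induction so are all $Q_j$ and $I$.

Map $(\sigma,\beta)$ to the set of pairs that are greedy for these values. This correspondence has non-empty convex values and a closed graph. Kakutani's theorem gives a fixed point. ∎

### A.3 Three lemmas on greedy policies

Fix a greedy policy. We write $\mathbb E_\beta$ for expectation over one operation drawn from $\beta$ and its outcome $x'$, and put $\bar r(x)=\mathbb E_\beta\, r(x,b)$. Greediness gives

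$$U(x)=\bar r(x)+\gamma\,\mathbb E_\beta V(x').\tag{4}$$

**Lemma 1.** *Given a function $c$ on the non-terminal states, define $C(x)=\theta(x)\big(c(x)+\gamma\,\mathbb E_\beta C(x')\big)$, with $C=0$ at the leaves. Then*

$$\sum_jC(o_j)=\mathbb E\sum_t\gamma^t\,c(\text{state served at time }t).$$

*Proof.* Let $P(x)$ be the probability that the drawn path contains $x$. The product of $\theta$ along the path to $x$ is $\Theta(x)$, so the left side equals $\sum_xP(x)\gamma^{|x|}\Theta(x)c(x)$. So does the right side, since $\mathbb E^x\gamma^{t_x}=\gamma^{|x|}\Theta(x)$. ∎

Let $W$ be the function $C$ obtained from $c=\bar r$. Then $J=\sum_jW(o_j)$. By (4) and induction, $V\le W$ if $\hat\theta\le\theta$ everywhere, and $V=W$ if $\hat\theta=\theta$ everywhere.

Fix $\lambda>0$. Call a non-terminal state *high* if it and all its ancestors have index greater than $\lambda$. Let $T$ be the total number of high states on the $n$ drawn paths, and set

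$$\phi=\phi(\lambda)=\mathbb E\,\gamma^T.$$

The function $\phi$ is non-decreasing and equals $1$ for large $\lambda$.

**Lemma 2.**

1. *For any choice of paths, the high states on them are served exactly at the times $0,\dots,T-1$.*
2. *If $x$ is high, then $\Theta(x)\ge\phi$.*
3. *If $x$ is non-terminal and not high, then $I(x)\le\lambda$ or $\theta(x)=1$.*

*Proof.* (1) The high states form a prefix of each path. Until a non-high state is served, each unfinished task is at a high state or at its first non-high state. The latter has index at most $\lambda$, so a high state is served whenever one is available.

(2) By part 1, $t_x-|x|$ is at most the number of high states on the other tasks' paths. Forcing the path of one task does not change the law of the other paths, and in the unforced process this number is at most $T$.

(3) Suppose $I(x)>\lambda$, and let $y$ be the last ancestor of $x$ with $I(y)\le\lambda$. When $y$ is served, all other unfinished tasks have index at most $\lambda$. They do not move while this task is served, and the states after $y$, up to and including $x$, have index above $\lambda$. These states are therefore served without interruption. Hence $t_x=t_{x^-}+1$ and $\theta(x)=1$. ∎

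Let $S$ be the function $C$ obtained when $c$ is the indicator of the high states. It vanishes on non-high states, and $S\le H$ by induction. Lemmas 1 and 2 give

$$\sum_jS(o_j)=\mathbb E\sum_{t<T}\gamma^t=H(1-\phi).\tag{5}$$

**Lemma 3.** *Suppose that $\theta^K\le\hat\theta\le\theta$ everywhere, with $K\ge1$. Let $\alpha\in(0,1)$ and $B\ge0$, and suppose that $H\lambda\le BJ$ for every $\lambda>0$ with $\phi(\lambda)<\alpha$. Then $J^*\le(B+\alpha^{-K})J$.*

*Proof.* We first show that, for every $\lambda>0$,

$$J^*\le H\lambda+J/\phi^K.\tag{6}$$

For high $x$, let $k(x)$ be $\phi^{-K}$ times the product of $\hat\theta$ over $x$ and its ancestors. By Lemma 2(2), $k(x)\ge(\Theta(x)/\phi)^K\ge1$. Define $G(x)=k(x)U(x)$ on high states and $G(x)=V(x)$ elsewhere. We claim that, for every non-terminal $x$ and every operation $b$,

$$r(x,b)+\gamma\,\mathbb E[G(x')\mid x,b]\le\lambda+G(x).\tag{7}$$

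Suppose $x$ is high. Each child has $G(x')\le k(x)V(x')$, with equality if the child is high. The left side of (7) is then at most $k(x)U(x)=G(x)$.

Suppose $x$ is not high. Then neither are its children, and the left side is at most $U(x)$. By Lemma 2(3), either $U(x)-V(x)\le I(x)\le\lambda$, or $\hat\theta(x)=1$ and $U(x)=V(x)$. This proves (7).

Now run an arbitrary policy and put $\Phi_t=\sum_jG(x_j(t))$. Since $G\ge0$, inequality (7) gives $\mathbb E[r_t+\gamma\Phi_{t+1}\mid\text{past}]\le\lambda+\Phi_t$. Summing with weights $\gamma^t$ yields $J^*\le H\lambda+\Phi_0$. Moreover, $G(o_j)\le V(o_j)/\phi^K\le W(o_j)/\phi^K$, which proves (6).

Let $\lambda^*=\inf\{\lambda>0:\phi(\lambda)\ge\alpha\}$. Letting $\lambda$ decrease to $\lambda^*$ in (6) gives $J^*\le H\lambda^*+\alpha^{-K}J$. If $\lambda^*>0$, letting $\lambda$ increase to $\lambda^*$ in the hypothesis gives $H\lambda^*\le BJ$. The same inequality is trivial if $\lambda^*=0$. ∎

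### A.4 Empathic and exaggerated planning

**Proof of Theorem 4.** Take $\lambda$ with $\phi(\lambda)<\alpha$, and rescale the rewards so that $\lambda=1$. Some initial state is high, so $J=\sum_jV(o_j)>0$. Define

$$h(v)=\begin{cases}1+\ln(H/v)&0<v\le H,\\ H/v&v\ge H,\end{cases}\qquad g(v)=v\,h(v),\quad g(0)=0.$$

The function $h$ is decreasing, and $g$ is concave and non-decreasing. We prove by backward induction that

$$S(x)\le g(V(x)).\tag{8}$$

Only high states need an argument. Write $U=U(x)$ and $V=V(x)$, so that $\theta(x)=V/U$, $U\ge V>0$ and $U>1+\gamma V$. By (4), $\mathbb E_\beta V(x')\le U/\gamma$. The induction hypothesis and Jensen's inequality give

$$S(x)\le\frac VU\big(1+\gamma g(U/\gamma)\big)=V\psi(U),\qquad\text{where }\psi(u)=\frac1u+h(u/\gamma).\tag{9}$$

The function $\psi$ is decreasing, and it remains to show that $\psi(U)\le h(V)$. We use the identity $1+\gamma H=H$, and put $u=1+\gamma V<U$.

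- If $V\ge H$, then $\psi(U)\le\psi(V)=H/V=h(V)$.
- If $V<H$ and $u\le\gamma H$, then $h(V)-h(u/\gamma)=-\ln(1-1/u)\ge1/u$, so $\psi(u)\le h(V)$.
- If $V<H$ and $u>\gamma H$, then
$$\psi(u)=\frac Hu=1+\frac{\gamma(H-V)}u\le1+\frac{H-V}H\le h(V).$$

This proves (8).

Put $\rho=H/J$, and suppose that $\rho\ge1$. High states have $U>1$, so (9) gives $S(x)\le(2+\ln H)V(x)$. With (5), this yields

$$(1-\alpha)\rho\le2+\ln H.$$

Also, (5), (8) and the concavity of $g$ give $H(1-\phi)\le n\,g(J/n)$, so

$$(1-\alpha)\rho\le1+\ln n+\ln\rho.$$

Since $\ln\rho\le\alpha\rho-1+\ln(1/\alpha)$, this implies $(1-2\alpha)\rho\le\ln(n/\alpha)$. Together, the two bounds give

$$\rho\le B:=\frac{2+\ln(M/\alpha)}{1-2\alpha},$$

which also holds when $\rho<1$. In the original scale, this says that $H\lambda\le BJ$. Lemma 3 with $K=1$ proves the main inequality.

The two particular bounds follow from $\alpha=1/4$ and $\alpha=(\ln M)^{-1/2}$. ∎

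**Proof of Theorem 5.** Let $a=2\kappa/(\kappa-1)$ and fix $\lambda>0$. We prove by backward induction that

$$\lambda S(x)\le(a+2)W(x)-aV(x).\tag{10}$$

Since $V\le W$, the right side is at least $2V(x)$. So (10) holds if $x$ is not high, because $S(x)=0$. It also holds if $V(x)\ge\lambda H/2$, because $S(x)\le H$.

Otherwise, omitting the argument $x$, we have $U-V=I-(1-\gamma)V>\lambda/2$. From $\theta\ge\hat\theta^{1/\kappa}$ and concavity,

$$1-\hat\theta/\theta\ \ge\ 1-\hat\theta^{\,1-1/\kappa}\ \ge\ (1-1/\kappa)(1-\hat\theta).$$

Multiplying by $\theta U$ gives

$$\theta U-V\ge\theta(1-1/\kappa)(U-V)\ge\theta\lambda/a.$$

The induction hypothesis, the definition of $W$ and (4) now yield

$$\begin{aligned}\lambda S(x)&\le\theta\lambda+\theta\gamma\,\mathbb E_\beta\big[(a+2)W(x')-aV(x')\big]\\&=\theta\lambda+(a+2)W-a\theta U-2\theta\bar r\\&\le(a+2)W-aV.\end{aligned}$$

This proves (10).

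Summing over the initial states and using (5), we get $H\lambda(1-\phi)\le(a+2)J$. Apply Lemma 3 with $\alpha=1/2$ and $B=2(a+2)$. ∎

### A.5 Test instances

**Proof of Theorem 6.** We will use the inequality

$$\sum_{k\ge1}z^{k\ell-1}\le\frac1{\ell(1-z)}\qquad(0<z<1).\tag{11}$$

The $k$-th completion of a job occurs no earlier than time $k\ell-1$. So (11) gives $J\le H/\ell$. Completing the jobs one at a time gives

$$J^*\ge\gamma^\ell(1-\gamma^{n\ell})\,H/\ell.\tag{12}$$

*Values along a job.* Number the stages of job $j$ as $0,\dots,\ell-1$. Let $m_i=\gamma^i\Theta_i=\mathbb E\gamma^{t_i}$, so that the job contributes $J_j=m_{\ell-1}$ to the return. Extend the notation by $\Theta_{-1}=1$, $m_{-1}=1/\gamma$ and $U_{-1}=\gamma V_0$.

We have $U_{\ell-1}=1$ and $U_{i-1}=\gamma V_i=\gamma\theta_i^\kappa U_i$. Therefore

$$I_i=U_i-U_{i-1},\qquad U_i=\gamma^{\ell-1-i}(\Theta_{\ell-1}/\Theta_i)^\kappa.$$

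With $c=\gamma^{\ell(1/\kappa-1)}$, it follows that

$$c\,J_j\le m_iU_i^{1/\kappa}\le J_j\qquad(-1\le i\le\ell-1).\tag{13}$$

Choose $\delta\in(0,1)$ with $\delta+1/\ell<1$ and $\ell\le(1-\delta)H$. Set $\lambda=(1-\delta)/\ell$, so that $\lambda\ge1-\gamma$. The paths are deterministic, so $T$ is deterministic too.

*The index stays high for a long time.* Suppose job $j$ has $s$ high stages. For $i\ge s$, Lemma 2(3) gives either $I_i\le\lambda$, or $\theta_i=1$ and thus $I_i=(1-\gamma)U_i\le\lambda$. Hence $U_{s-1}\ge1-\ell\lambda=\delta$.

By Lemma 2(1), $m_{s-1}\ge\gamma^T$. So (13) gives $J_j\ge\gamma^T\delta^{1/\kappa}$ for every job. Summing over the jobs and using $J\le H/\ell$,

$$\gamma^T\le\frac H{n\ell\,\delta^{1/\kappa}}.\tag{14}$$

*Jobs completed before time $T$ are expensive.* All stages of such a job are high, so

$$U_i\le1-(\ell-1-i)\lambda\le\delta+(i+1)/\ell.$$

By (13), the discounted service that the job receives is

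$$\sum_{i=0}^{\ell-1}m_i\ \ge\ c\,J_j\sum_{i=1}^{\ell}(\delta+i/\ell)^{-1/\kappa}\ \ge\ c\,J_j\,\ell\Lambda,\qquad\text{where }\Lambda=\int_{\delta+1/\ell}^1u^{-1/\kappa}\,du.$$

All jobs together receive discounted service at most $H$. The jobs completed before time $T$ therefore contribute at most $H/(c\,\ell\Lambda)$.

*The other jobs are late.* By (11) with $z=\sqrt\gamma$, they contribute at most

$$\sum_{k\ge1}\gamma^{\max\{T,\,k\ell-1\}}\le\gamma^{T/2}\sum_{k\ge1}\gamma^{(k\ell-1)/2}\le\gamma^{T/2}\,\frac{2H}\ell.$$

Combining the two contributions with (14),

$$J\le\frac H\ell\left(\frac1{c\Lambda}+2\sqrt{\frac H{n\ell\,\delta^{1/\kappa}}}\right).\tag{15}$$

*Parameters.* Let $L=\ln M$ and recall that $\ell=\lceil H/L\rceil$. Both $1/\ell$ and $H/(n\ell)$ are at most $L/M$. Also $\gamma^\ell=1-O(1/L)$ and $\gamma^{n\ell}\le e^{-M/L}$. Thus (12) gives $J^*\ge(1-O(1/L))H/\ell$. Both choices of $\delta$ below are admissible for large $M$.

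- For $\kappa=1$, take $\delta=L^5/M$. Then $c=1$ and $\Lambda\ge L-O(\ln L)$, and the last term in the bracket of (15) is at most $2/L^2$. Hence $J^*/J\ge L-O(\ln L)$.
- For $\kappa<1$, take $\delta=M^{-\kappa/3}$. Then $c\to1$ and $\Lambda=\Omega_\kappa(M^{(1-\kappa)/3})$, and the last term is at most $2\sqrt L\,M^{-1/3}$. Hence $J^*/J=\Omega_\kappa(M^{(1-\kappa)/3})$. ∎

**Proof of Theorem 7.** Let $\ell=\lfloor H\rfloor$ and $\delta=6(\ln H)/\ell$. The tasks are as follows.

- Task A is present with probability $\delta$, and is otherwise already finished. If present, it has one looping state that pays $\delta$ per service.
- Task B has one looping state that pays $H^{-2}$ per service.
- Task C is a path $x_0,\dots,x_\ell$ that pays $1$ when $x_\ell$ is served. For $1\le i\le\ell$, it starts at $x_i$ with probability $\eta_i=2^{i-\ell-1}/H$. Otherwise it starts at $x_0$.

By (2), the index of a looping state equals its reward. For the states of C, the computation in (3) still gives $V=\theta U$, now with

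$$\theta(x)=\frac{\mathbb E[\gamma^{t_x};\ x\text{ is served}]}{\mathbb E[\gamma^{s_x};\ x\text{ is reached}]}.$$

Restrict attention to stationary policies that never serve $x_0$. Every $x_i$ is an initial state with positive probability, so $\theta(x_i)$ is continuous in the policy. As in Theorem 3, some such policy is greedy among the permitted actions for its own empathic values.

We claim that this policy has $\gamma\theta(x_i)\le1-\delta/2$ for all $i\ge1$.

- If $I(x_i)\ge\delta$, the claim follows from (2), since $U(x_i)\le1$.
- If $I(x_i)<\delta$, then $x_i$ is never served while A is present. The denominator of $\theta(x_i)$ is at most $\sum_{k=1}^i\eta_k\le2\eta_i$. Runs that start at $x_i$ with A present contribute $\delta\eta_i$ to it, and nothing to the numerator. Hence $\theta(x_i)\le1-\delta/2$.

Consequently,

$$I(x_0)\le U(x_0)=\prod_{i=1}^\ell\gamma\theta(x_i)\le e^{-\delta\ell/2}=H^{-3}.$$

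This is below the index of B. Refusing to serve $x_0$ is therefore greedy, and the policy is an unrestricted empathic fixed point.

Tasks A, B and C contribute at most $\delta^2H$, $1/H$ and $1/H$ respectively, so $J=O((\ln^2H)/H)$. Serving C first earns at least $(1-1/H)\gamma^\ell\ge1/8$. ∎
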